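# Complete-Tree Space Needs Extra Depth to Preserve Distance Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete-tree (CT) space, a product of complete $b$-ary trees, was proposed by Gao et al. (2025) as a latent space for hierarchical networks. Its expressivity rests on the claim that a product of $n$ arbitrary trees embeds into $n$ complete trees, with distance order preserved, at the depth that suffices for one tree. We show that this claim fails for every $n\ge2$. Our main tool is a rigidity theorem: if every root has at least three children, an order-preserving map needs at least $n$ target trees, and with exactly $n$ it must devote one tree to each coordinate. For complete $q$-ary trees of height $h$, with $q\ge3$ and $\lambda=\lceil\log_bq\rceil$, the optimal depth is exactly $h(n(\lambda-1)+1)$ instead of $h\lambda$. For certain trees with $m$ leaves, binary target trees need $m^{1+(n-1)(\log_2m)/4}$ leaves instead of $m$. We also determine the benefit of using $N$ target trees when the branching is large. For fixed $b$ and $n\le N\le n^2$, as $q\to\infty$ with $h=q^{o(1)}$, the optimal depth is $(1+o(1))\,nh\lambda/\lfloor N/n\rfloor$.

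## 1. Introduction

A latent-space link predictor ranks the candidate neighbors of a node by distance. One space can therefore stand in for another if it reproduces the order of distances seen from every point. Gao et al. (2025) represent nodes in the CT space, whose trees are fixed before any data are seen. They justify this choice by a subspace approximation theorem (their Theorem 4.7). It states that every product of $n$ trees has an order-preserving copy in an $n$-dimensional CT space, at a cost of $\lceil\log_bq\rceil$ layers for each level with at most $q$ children per node.

Their proof treats one tree and then averages over dimensions. However, an inequality between two averages need not hold term by term. Suppose three siblings are coded by the binary words $00,01,10$. Seen from $(00,00)$, the points $(10,00)$ and $(01,01)$ are then equally far, although the first was strictly closer before coding.

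This example defeats only one map. A learned embedding may mix the coordinates arbitrarily, so the question is what *any* map can achieve. We show that order alone forces a product structure when the roots have at least three children. To prove this, we view leaves as polynomials, which turns the CT distance into the degree of a product. Our contributions are as follows.

1. **Rigidity.** Under this condition on the roots, every order-preserving map into a CT space of the same dimension splits by coordinates (Theorem 4.2).
2. **Optimal depth.** We derive a lower bound on the depth and attain it exactly for two families of trees (Theorem 4.3 and Table 1). Our construction also repairs the subspace approximation theorem for all trees.
3. **Depth versus dimension.** For large branching and $h=q^{o(1)}$, the depth stated by Gao et al. becomes asymptotically attainable at $n^2$ dimensions, and no earlier (Theorem 4.5 and Corollary 4.6).

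*Table 1.* Depth needed to embed a product of $n$ trees of height $h$ into $n$ complete binary trees.

| Each source tree | Stated by Gao et al. | Optimal |
|---|---|---|
| Complete ternary | $2h$ | $(n+1)h$ |
| Complete $2^\lambda$-ary, $\lambda\ge2$ | $h\lambda$ | $h(n(\lambda-1)+1)$ |
| Root with $2^{h+1}$ children, binary below | $2h$ | $2h+(n-1)h^2$ |

## 2. Related Work

### 2.1. Ordinal Embeddings

Bilu & Linial (2005) and Chatziafratis & Indyk (2023) bound the dimension needed to preserve distance order in normed spaces. Alon et al. (2008) study approximate order preservation, including into a single ultrametric. Kleindessner & von Luxburg (2014) prove that Euclidean ordinal embeddings become unique as the sample grows dense. We know of no earlier rigidity theorem or optimal depth bound for ordinal embeddings between products of trees.

### 2.2. Products of Trees

The CT metric is the Niederreiter–Rosenbloom–Tsfasman metric of coding theory (Niederreiter, 1987; Rosenbloom & Tsfasman, 1997). Lezeau et al. (2026) use non-Archimedean fields to optimize over products of trees, and Ashworth et al. (2026) count the tree factors needed for isometric embeddings of graphs.

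The closest analogues of Theorem 4.2 are the splitting theorems for quasi-isometric maps of products (Kapovich et al., 1998; Bowditch, 2016) and the theorem that proper 3-colorings of tensor powers of a triangle depend on one coordinate (Greenwell & Lovász, 1974). The former assume bounded distortion and hold up to bounded error. Our theorem assumes only order and is exact on finite spaces.

### 2.3. The Polynomial Method

Our starting point, that the matrix $\prod_{r\le N}(x_r-y_r)$ has rank at most $2^N$, comes from work on the product dimension of graphs (Lovász et al., 1980; Alon, 1986; see also Alon et al., 2024). Certifying rank by a dominant permutation over a valued field is standard in tropical geometry (Develin et al., 2005). Together these ideas give the dimension bound $N\ge n$. The new part is the analysis of the equality case.

## 3. Preliminaries

We first define the two spaces and then the quantity to be bounded. Throughout, $b\ge2$ and $n\ge2$.

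### 3.1. Arbitrary-Tree and Complete-Tree Space

A tree of height $h\ge1$ is a finite rooted tree with all leaves at depth $h$. The distance between two leaves is the height of their lowest common ancestor. An *arbitrary-tree space* $X$ is a product of the leaf sets of $n$ such trees. Its metric $d$ is the sum of the $n$ distances.

Let $T(q_1,\dots,q_h)$, with all $q_j\ge2$, be the tree whose nodes of height $j$ have $q_j$ children. Its leaves are words whose $j$th digit takes $q_j$ values. The root corresponds to digit $h$.

The space $\mathrm{CT}(b,K,N)$ is the product of $N$ complete $b$-ary trees of depth $K$. In the notation of Gao et al., $h=k_a-1$ and $K=k_c-1$. They also normalize the diameter to one, which does not affect order.

### 3.2. Order-Preserving Maps

For $\sigma:X\to\mathrm{CT}(b,K,N)$, let $u_r(x,y)$ be the distance between the images of $x$ and $y$ in tree $r$, and put $\rho=\sum_ru_r$. The map is *order-preserving* if
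$$d(x,y)<d(x,z)\implies\rho(x,y)<\rho(x,z)\qquad\text{for all }x,y,z\in X .$$
This is the loose order preservation of Gao et al., which permits ties to be broken. Let $D(X,N)$ be the least $K$ for which such a map exists.

Each $u_r$ satisfies $u_r(x,y)\le\max\{u_r(x,z),u_r(z,y)\}$. In particular, $u_r(x,z)<u_r(x,y)$ implies $u_r(z,y)=u_r(x,y)$.

## 4. Expressivity Bounds for the Complete-Tree Space

Section 4.1 gives the rigidity theorem, Section 4.2 derives the optimal depth, and Section 4.3 allows additional dimensions. The constructions appear in Section 5 and the remaining proofs in Appendix A.

### 4.1. Rigidity of Order-Preserving Maps

**Definition 4.1. Splitting.** Tree $r$ *separates* two sets if both have $u_r$-diameter smaller than some $u_r$-distance between them. All distances between the sets are then equal. A map into $n$ trees *splits* if, after permuting the trees, tree $i$ separates $\{x:x_i=a\}$ from $\{x:x_i=a'\}$ for every $i$ and all $a\ne a'$.

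For a map that splits, $u_i(x,y)$ depends only on $(x_i,y_i)$ whenever $x_i\ne y_i$.

**Theorem 4.2.** *Let $X$ be an $n$-dimensional arbitrary-tree space in which every root has at least three children. If $\sigma:X\to\mathrm{CT}(b,K,N)$ is order-preserving, then $N\ge n$. If $N=n$, then $\sigma$ splits.*

Two children do not suffice. Map $x\in\{0,1\}^3$ to the three words $(0,x_2\oplus x_3,x_1)$, $(x_2,0,x_1)$, $(x_3,0,x_1)$, read from the root. Hamming distance one becomes $3$ or $5$, distance two becomes $6$, and distance three becomes $7$. Order is preserved, but the first tree separates no pair of opposite faces.

### 4.2. Optimal Depth in the Same Dimension

**Theorem 4.3.** *(1) If every node of an $n$-dimensional arbitrary-tree space $X$ has at most $b^\lambda$ children, for an integer $\lambda\ge1$, then*
$$D(X,n)\le h\,(n(\lambda-1)+1).$$
*(2) Let $T=T(q_1,\dots,q_h)$ with $q_h\ge3$. Put $\lambda_j=\lceil\log_bq_j\rceil$ and $\lambda=\max_j\lambda_j$. Then*
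$$D(T^n,n)\ \ge\ \sum_{j=1}^h\lambda_j+(n-1)h(\lambda-1).\tag{1}$$
*Equality holds if all $\lambda_j$ are equal, and also if $\lambda_j=1$ for all $j<h$.*

The first term of (1) is the depth stated by Gao et al. For the trees in part (2), their statement is thus false whenever some node has more than $b$ children. For these trees our two bounds also agree within a factor $n/(n-1)$.

The second term charges *every* level for the widest one. This has a large effect on the size of the target.

**Corollary 4.4.** *Let $b=2$ and $T_h=T(2,\dots,2,2^{h+1})$, which has $m=4^h$ leaves. Then $D(T_h^n,n)=2h+(n-1)h^2$. The smallest possible target trees therefore have $m^{1+(n-1)(\log_2m)/4}$ leaves.*

### 4.3. Trading Depth for Dimension

Theorem 4.2 gives no splitting when $N>n$. A separate density argument covers this case when the root has many children.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $T=T(q_1,\dots,q_h)$ with $q_h=\max_jq_j$, and let $N\ge n$. If $T^n$ has an order-preserving map into $\mathrm{CT}(b,K,N)$, then*
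$$\lfloor N/n\rfloor\,K\ \ge\ \sum_{j=1}^h\log_bq_j+(n-1)h\log_bq_h-C\,h\,n^2N^2\log_2(K+1).$$

**Corollary 4.6.** *Fix $b$, $n$ and $N\ge n$.*

*(1) Let $N\le n^2$, and let $T$ be the complete $q$-ary tree of height $h$. As $q\to\infty$ with $h=q^{o(1)}$,*
$$D(T^n,N)=(1+o(1))\,\frac{n\,h\log_bq}{\lfloor N/n\rfloor}.$$

*(2) For $b=2$ and $h\to\infty$, we have $D(T_h^n,N)\ge(1-o(1))(n-1)h^2/\lfloor N/n\rfloor$. Hence no fixed number of dimensions brings the size in Corollary 4.4 down to a polynomial in $m$.*

## 5. Padded Coding

The upper bounds replace each digit of a leaf by a block of $b$-ary digits. The blocks are long enough that one level outweighs the coding errors of all coordinates together. Blocks are read from the root.

### 5.1. One Tree per Coordinate

Let $\delta=n(\lambda-1)+1$. Code each child by $\lambda$ digits followed by $\delta-\lambda$ zeros. Leaves at distance $j\ge1$ move to a distance in $[j\delta-(\lambda-1),j\delta]$. Hence
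$$\delta d-(\delta-1)\le\rho\le\delta d,$$
and order is preserved at depth $h\delta$. The same estimate shows that normalized distances change by a factor in $(1-1/n,1]$.

If only the roots have more than $b$ children, take $\delta=(n-1)(\lambda-1)+1$ instead. Use $\lambda$ digits at the root and one digit at each other level, and append $\delta-1$ zeros to every block. Distance $j<h$ becomes $j\delta$, and distance $h$ moves into $[h\delta,h\delta+\lambda-1]$. If $d(x,y)<d(x,z)$, at most $n-1$ coordinates of $y$ are at distance $h$ from those of $x$. Therefore
$$\rho(x,y)\le\delta\,d(x,y)+\delta-1<\rho(x,z).$$
The depth is $h\delta+\lambda-1$.

### 5.2. Several Trees per Coordinate

Consider the complete $q$-ary tree, and give each coordinate $p=\lfloor N/n\rfloor\le n$ target trees. The map is constant in any remaining trees. Let $\theta\ge0$ be the least integer with $q(\theta+2)^p\le b^{\theta+1}$, and put $\delta=\lfloor n\theta/p\rfloor+1>\theta$.

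Following the Gilbert–Varshamov argument, greedily choose $q$ tuples, each of $p$ words of length $\delta$. We require that, for any two tuples, the $p$ common-prefix lengths sum to at most $\theta$. A chosen tuple excludes at most a fraction $(\theta+2)^pb^{-\theta-1}\le1/q$ of all tuples, so the choice succeeds.

Code each child by its tuple, with one word in each tree. Since $\theta<\delta$, distinct children have distinct words in every tree. Distance $j\ge1$ thus becomes a total distance in $[jp\delta-\theta,jp\delta]$. As $p\delta>n\theta$, order is preserved. For fixed $b$ and $n$, the depth is $h\delta=(1+o(1))\,nh\log_bq/p$ as $q\to\infty$.

## 6. Conclusion and Discussion

The CT space can reproduce the distance order of every product of trees, but the required depth grows with the dimension. At dimension 16, which Gao et al. use to compare spaces, a ternary hierarchy needs 17 binary layers per level instead of two.

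Our bounds concern exact order preservation on the whole product. They do not address the distortion part of the original theorem or the empirical performance of leaf matching. Two questions remain open: the optimal depth for $N>n$ with bounded branching, and the depth needed when a small fraction of comparisons may fail.

# A. Theoretical Proofs

In a product set, an *$i$-line* is obtained by varying only coordinate $i$. An *$i$-hyperplane* is obtained by fixing only coordinate $i$.

## A.1. Theorem 4.2

In each source tree, choose three leaves under different children of the root and name them $0,1,2$. They span a grid $\Gamma=\{0,1,2\}^n\subseteq X$. We first prove splitting on $\Gamma$ and then extend it to $X$.

Call two tuples *opposite* if they differ in every coordinate. Let $O(x)$ be the set of points of $\Gamma$ opposite to $x$. Any two tuples over $\{0,1,2\}$ have a common opposite, so the graph of opposite pairs is connected.

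**Polynomials.** Equip the field $\mathbb R(t)$ with the absolute value $|f|=2^{\deg f}$, where $|0|=0$. It is multiplicative and satisfies $|f+g|\le\max(|f|,|g|)$. We use repeatedly that *a sum with a unique term of largest absolute value is nonzero*.

Fix an injection $\iota:\Gamma\to\mathbb R$, and let $\sigma_{r,j}(x)$ be digit $j$ of the image of $x$ in tree $r$. Put
$$\xi_r(x)=\iota(x)+\sum_{j=1}^K\sigma_{r,j}(x)\,t^j .$$
Then $|\xi_r(x)-\xi_r(y)|=2^{u_r(x,y)}$ for $x\ne y$.

Let $V$ be the $\mathbb R(t)$-span of the functions $\prod_{r\in I}\xi_r$ on $\Gamma$, for $I\subseteq\{1,\dots,N\}$. It has dimension at most $2^N$. It contains the constant $1$ and the functions
$$P_x=\prod_rf_{r,x},\qquad f_{r,x}=\xi_r-\xi_r(x).$$
Since $|P_x(y)|=2^{\rho(x,y)}$ for $y\ne x$, and $P_x(x)=0$, order preservation gives
$$|P_x(z)|<|P_x(y)|\qquad\text{for }y\in O(x),\ z\in\Gamma\setminus O(x).\tag{2}$$

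In the matrix $(P_x(y))_{x,y\in\{0,1\}^n}$, each row has its unique largest entry at the antipode. The determinant therefore has a unique largest term, so the rank is $2^n$. This proves $N\ge n$. From now on, $N=n$.

**Relations along lines.** Write a point as $(a,w)$, where $a$ is coordinate $i$. The $i$-lines $L=\{y^a=(a,w')\}$ and $L'=\{x^a=(a,w)\}$ are *opposite* if $w$ and $w'$ are. For such lines, let $B=\prod_{j\ne i}\{w_j,w'_j\}$. Choose a two-element set $A\subset\{0,1,2\}$ and put $R=A\times(B\setminus\{w'\})$. Then:

- (i) No point of $R$ is opposite to a point of $L'$.
- (ii) For $y\in R$, its antipode $\bar y$ in the cube $A\times B$ is opposite to $y$ and to no other point of $L\cup R$.

As $|L\cup R|=2^n+1>\dim V$, there are coefficients $c_y$ with $\max_y|c_y|=1$ such that
$$\sum_{y\in L\cup R}c_yP(y)=0\qquad\text{for all }P\in V.\tag{3}$$

**Lemma A.1.** *There is $\omega:\Gamma\to[1,\infty)$ such that, for every $x$, the function $|P_x|/\omega$ attains its maximum exactly on $O(x)$, and $O(x)$ contains a point where $\omega=1$.*

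*Proof. Step 1: weights on a line.* Apply (3) to $P_{\bar y}$. By (ii) and (2), $|c_y|<1$ for every $y\in R$. Applying (3) to $P=1$ now shows that at least two of the three numbers $\kappa_a=|c_{y^a}|$ equal $1$.

Let $x$ be any point opposite to both $y^a$ and $y^{a'}$, where $a\ne a'$. Put
$$M=\max\{\kappa_a|P_x(y^a)|,\ \kappa_{a'}|P_x(y^{a'})|\}.$$
One of $\kappa_a,\kappa_{a'}$ equals $1$, so $M\ge\min\{|P_x(y^a)|,|P_x(y^{a'})|\}$. By (2), the term of the third point of $L$ in (3) is smaller than $M$. Since $|c_y|<1$ on $R$, we obtain
$$\max_{y\in R}|P_x(y)|\le M\implies\kappa_a|P_x(y^a)|=\kappa_{a'}|P_x(y^{a'})|.\tag{4}$$

By (i) and (2), the premise holds when $x\in L'$. Thus the $\kappa_a$ are positive, and the triple $\kappa=\kappa(L,L')$ does not depend on $A$ or on the choice of (3). Moreover, it is impossible that
$$|P_{x^0}(y^1)|>|P_{x^0}(y^2)|\quad\text{and}\quad|P_{x^1}(y^0)|>|P_{x^1}(y^2)|,\tag{5}$$
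because (4) would then give $\kappa_1<\kappa_2$ and $\kappa_0<\kappa_2$.

*Step 2: $\kappa(L,L')$ does not depend on $L'$.* It suffices to compare two lines $L',L''$ opposite to $L$ that differ in a single coordinate $j$. Display coordinates $i$ and $j$ first, and rename symbols so that
$$L=(\cdot,2,w'),\qquad L'=(\cdot,0,w),\qquad L''=(\cdot,1,w).$$
Here $w,w'$ now denote the remaining $n-2$ coordinates. Write $\kappa=\kappa(L,L')$ and $\tilde\kappa=\kappa(L,L'')$. Both have maximum $1$, so if they differ we may assume $\kappa_1/\kappa_2\ne\tilde\kappa_1/\tilde\kappa_2$.

Let $x=(0,0,w)$ and $\tilde x=(0,1,w)$, and put
$$\pi(a,e)=|P_x(a,e,w')|,\qquad\tilde\pi(a,e)=|P_{\tilde x}(a,e,w')|.$$
For the pair $y^1,y^2$, the conclusion of (4) fails for $\tilde x$ with weights $\kappa$. It also fails for $x$ with weights $\tilde\kappa$.

Choose $a\in\{1,2\}$ minimizing $\tilde\pi(a,2)$. Since $\tilde\kappa_1\tilde\pi(1,2)=\tilde\kappa_2\tilde\pi(2,2)$, we have $\tilde\kappa_a=1$. Take $A=\{0,a\}$.

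- For $(L,L')$, the only point of $R$ opposite to $\tilde x$ is $(a,0,w')$. By (2), it maximizes $|P_{\tilde x}|$ on $R$. The premise of (4) must fail, so $\tilde\pi(a,0)>M\ge\tilde\pi(a,2)$.
- For $(L,L'')$, the only point of $R$ opposite to $x$ is $(a,1,w')$. Likewise, $\pi(a,1)>\tilde\kappa_a\pi(a,2)=\pi(a,2)$.

These two inequalities are (5) for the opposite $j$-lines $(a,\cdot,w')$ and $(0,\cdot,w)$, a contradiction.

*Step 3: gluing the weights.* For two points of a line, put $\psi(y^a,y^{a'})=\kappa_a/\kappa_{a'}$. By Steps 1 and 2,
$$\psi(y,y')=|P_x(y')|/|P_x(y)|\qquad\text{for every }x\text{ opposite to both }y\text{ and }y'.$$
The product of $\psi$ around the three points of a line is $1$. The product around an axis-parallel 4-cycle is also $1$, because its corners have a common opposite point. Every closed walk along lines can be contracted using these triangles and 4-cycles. Hence $\psi(y,y')=\omega(y')/\omega(y)$ for a positive function $\omega$, which we scale to have minimum $1$. The cube $O(x)$ is connected along lines, so $|P_x|/\omega$ is constant on it.

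On each line, $\omega$ is proportional to $1/\kappa$, and so it attains its minimum at least twice. Start from a point with $\omega=1$. We can change each coordinate in which it agrees with $x$ while keeping $\omega=1$. This gives $y^*\in O(x)$ with $\omega(y^*)=1$. For $z\notin O(x)$, (2) then gives $|P_x(z)|/\omega(z)<|P_x(y^*)|/\omega(y^*)$. ∎

For nonzero $P\in V$, let $\|P\|=\max_y|P(y)|/\omega(y)$, and call the maximizers the *peaks* of $P$. Note that $\|1\|=1$.

**Lemma A.2.** *No line contains exactly one peak of a nonzero $P\in V$. If $P$, $Q$ and $PQ$ are nonzero elements of $V$, then $\|PQ\|=\|P\|\,\|Q\|$.*

*Proof.* Take a relation (3) for the line $L$, and put $\gamma_y=|c_y|\omega(y)$. The terms of (3) have absolute values $\gamma_y|P(y)|/\omega(y)$, and $\gamma$ is constant on $L$.

No $y\in R$ maximizes $\gamma$ on $L\cup R$. Otherwise, by (ii) and Lemma A.1, it would give the unique largest term for $P_{\bar y}$. So $\gamma$ is maximal on $L$, and a single peak of $P$ on $L$ would give a unique largest term in (3). This proves the first claim.

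It follows that the peaks of $P$ meet at least two of the three $1$-hyperplanes. So do the peaks of $Q$, and hence one hyperplane contains peaks of both. Repeating the argument inside it, coordinate by coordinate, yields a common peak. Thus $\max|PQ|/\omega^2=\|P\|\,\|Q\|$. The same identity for the pair $(PQ,1)$ gives $\max|PQ|/\omega^2=\|PQ\|$. ∎

**Lemma A.3.** *For each $i$ there is a tree $r(i)$ with the following property. If $x,z\in\Gamma$ agree in coordinate $i$ only, and $y\in O(x)$, then $u_{r(i)}(x,z)<u_{r(i)}(x,y)$.*

*Proof.* Let $\mathcal F_r=\{1\}\cup\{f_{r,x}:x\in\Gamma\}$. Each member vanishes at no more than one point. A product $f_1\cdots f_n$ with $f_r\in\mathcal F_r$ is therefore a nonzero element of $V$. By Lemma A.2, its norm is $\prod_r\|f_r\|$. Define
$$\omega_r(y)=\max_{f\in\mathcal F_r}|f(y)|/\|f\|\ \ge1 .$$
Then $\prod_r\omega_r(y)\le\omega(y)$. Equality holds because $y$ is a peak of $P_x$ for any $x\in O(y)$. Consequently,
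$$y\text{ is a peak of }f_1\cdots f_n\iff|f_r(y)|=\|f_r\|\,\omega_r(y)\text{ for every }r.\tag{6}$$

For opposite $x,y$ this gives $\|f_{r,x}\|\omega_r(y)=2^{u_r(x,y)}=\|f_{r,y}\|\omega_r(x)$. By connectivity, $\|f_{r,x}\|=C_r\omega_r(x)$ for a constant $C_r$. Hence, for all $x\ne y$,
$$2^{u_r(x,y)}\le C_r\,\omega_r(x)\,\omega_r(y).\tag{7}$$
Call tree $r$ *slack* at $\{x,y\}$ if (7) is strict. By (6) and Lemma A.1, some tree is slack exactly when $x$ and $y$ are not opposite.

Fix an $i$-line $L=\{y^0,y^1,y^2\}$. Let $J_a$ be the set of trees that are slack at $\{x,y^a\}$ for some $x$ agreeing with $y^a$ in coordinate $i$ only. Each $J_a$ is nonempty.

Suppose $r\in J_0$ and $r'\in J_1$ are distinct, with witnesses $x$ and $x'$. Both witnesses are opposite to $y^2$. By (6), the function $f_{r',x'}\prod_{s\ne r'}f_{s,x}$ has a peak at $y^2$ and none at $y^0$ or $y^1$. This contradicts Lemma A.2. The same holds for the other pairs of indices, so $J_0=J_1=J_2$ consists of a single tree.

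Slackness is symmetric, so opposite $i$-lines determine the same tree. By connectivity, all $i$-lines do. Call this tree $r(i)$.

Now take $x,z,y$ as in the statement. Choose $y^*\in O(x)$ with $\omega(y^*)=1$, so that $\omega_s(y^*)=1$ for every $s$. A tree $s\ne r(i)$ is not slack at $\{x,z\}$, and hence $u_s(x,z)\ge u_s(x,y^*)$. Since $\rho(x,z)<\rho(x,y^*)$, we obtain
$$u_{r(i)}(x,z)<u_{r(i)}(x,y^*)\le u_{r(i)}(x,y),$$
where the last step uses equality in (7). ∎

**Lemma A.4.** *Let $u=u_r$, and let $y_w,z_w\in X$ be indexed by $w\in\{0,1,2\}^{n-1}$. Suppose that, for all opposite $w,w'$,*
$$u(y_w,y_{w'})<u(y_w,z_{w'}),\qquad u(z_w,z_{w'})<u(z_w,y_{w'}).$$
*Then tree $r$ separates $\{y_w\}$ from $\{z_w\}$.*

*Proof.* The first inequality gives $u(y_{w'},z_{w'})=u(y_w,z_{w'})$. The second, with $w$ and $w'$ exchanged, gives $u(y_w,z_w)=u(y_w,z_{w'})$. By connectivity, $u(y_w,z_w)$ is constant. This constant exceeds $u(y_w,y_{w'})$ and $u(z_w,z_{w'})$ for opposite pairs. By connectivity and the ultrametric inequality, it exceeds both diameters. ∎

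**Splitting on $\Gamma$.** By Lemmas A.3 and A.4, tree $r(i)$ separates any two $i$-hyperplanes of $\Gamma$. Let $i\ne j$, let $y$ differ from $x$ only in coordinate $i$, and let $z$ differ from $x$ only in coordinate $j$. Then $u_{r(i)}(x,z)<u_{r(i)}(x,y)$, while the reverse holds in tree $r(j)$. So the $r(i)$ are distinct, and we may assume $r(i)=i$.

**Extension to $X$.** Fix $i$ and distinct $a,a'\in\{0,1,2\}$. Let $z\in X$ have $z_i=a$. For each $r\ne i$, let $H_r$ be the $u_r$-distance between the $r$-hyperplanes $0$ and $1$ of $\Gamma$. The point $z$ cannot be closer than $H_r$ to both. Choose $w_r\in\{0,1\}$ so that $z$ is at $u_r$-distance at least $H_r$ from every point of hyperplane $w_r$.

Put $y=(a,w)$ and $y'=(a',\bar w)$, where $\bar w_r=1-w_r$. Then $d(y,z)\le(n-1)h<d(y,y')$, while $u_r(y,z)\ge u_r(y,y')$ for all $r\ne i$. Order preservation forces $u_i(y,z)<u_i(y,y')$. The same holds with $a$ and $a'$ exchanged. So tree $i$ separates the $i$-hyperplanes $a$ and $a'$ of the whole space $X$. This is true for every $i$.

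Finally, let $a\ne a'$ be arbitrary leaves of source tree $i$. Put $y_w=(a,w)$ and $z_w=(a',w)$ for $w\in\{0,1,2\}^{n-1}$. For opposite $w,w'$ and $r\ne i$, the previous paragraph shows that the $u_r$-distance from $y_w$ or $z_w$ to $y_{w'}$ or $z_{w'}$ depends only on $(w_r,w'_r)$. Order preservation therefore gives the hypotheses of Lemma A.4 for $u_i$. So tree $i$ separates $\{y_w\}$ from $\{z_w\}$.

Repeat the extension argument for these $a,a'$, now choosing $w$ with respect to the $r$-hyperplanes $0$ and $1$ of $X$. It shows that tree $i$ separates the $i$-hyperplanes $a$ and $a'$ of $X$. Hence $\sigma$ splits. ∎

## A.2. Theorem 4.3 and Corollary 4.4

Section 5.1 proves part (1) and both matching upper bounds. It remains to prove inequality (1).

By Theorem 4.2, $u_i(x,y)=\varphi_i(x_i,y_i)\ge1$ whenever $x_i\ne y_i$. Restricting to one $i$-line shows that $\varphi_i$ is induced by a placement of the leaves of $T$ in a $b$-ary tree of depth $K$.

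Let $w,w'$ differ in every coordinate, and compare $(a',w')$ with $(a'',w')$ as seen from $(a,w)$. This shows that $\varphi_i$ preserves the distance order of $T$. Consequently, at any node of $T$, the value of $\varphi_i$ between leaves under different children depends only on those children.

For a node of height $j$, let $\alpha$ and $\beta$ be the least and greatest of these values. Representatives of its children lie in one target subtree of height $\beta$, and in distinct subtrees of height $\alpha-1$. Thus $q_j\le b^{\beta-\alpha+1}$, which gives $\beta-\alpha\ge\lambda_j-1$. By the ultrametric inequality, every child is at distance $\beta$ from some sibling.

Descend from the root, always entering a child that is at distance $\alpha$ from some sibling. Call the resulting leaf $x_i$. Let $\alpha_i(j)$ and $\beta_i(j)$ be the least and greatest values of $\varphi_i(x_i,\cdot)$ over leaves at distance $j$ in $T$. Then
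$$\beta_i(j)-\alpha_i(j)\ge\lambda_j-1 .$$

Put $x=(x_1,\dots,x_n)$ and $\beta_1(0)=0$, and choose $k$ with $\lambda_k=\lambda$. Fix $1\le j\le h$. Take $y$ at coordinate distances $(j-1,k,\dots,k)$ from $x$ with the greatest values of the $\varphi_i$. Take $z$ at coordinate distances $(j,k,\dots,k)$ with the least values. Then
$$\beta_1(j-1)+\sum_{i\ge2}\beta_i(k)\ \le\ \rho(x,y)\ <\ \rho(x,z)=\alpha_1(j)+\sum_{i\ge2}\alpha_i(k).$$
All terms are integers, so
$$\beta_1(j)-\beta_1(j-1)\ge\lambda_j+(n-1)(\lambda-1).$$
Summing over $j$ and using $\beta_1(h)\le K$ proves (1). Corollary 4.4 is the case $\lambda_h=h+1$ and $\lambda_j=1$ for $j<h$. ∎

## A.3. Theorem 4.5

Seen from one point, $d$ takes $nh+1$ values, so $h\le NK$. Put
$$\eta=\frac1{h\,4^N(K+1)^{N(n+1)}},\qquad\varepsilon=\frac{\eta}{8nN},\qquad\Delta=C\,nN^2\log_2(K+1).$$
For a large enough absolute constant $C$,
$$n\,\varepsilon^{-N}b^{1-\Delta}\le\frac{\eta}{8n}.\tag{8}$$
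We may assume $\log_bq_h\ge\Delta$, since otherwise the claimed lower bound is negative.

**Grids.** Fix a level $j$. Declare the root digits of coordinates $2,\dots,n$ *free*. There are two cases for coordinate $1$.

- If $\log_bq_j\ge\Delta$, its digit $j$ is also free, and $\tau$ is the identity on $X=T^n$.
- Otherwise, $\tau$ is the bijection of $X$ that adds $1$ modulo $q_j$ to that digit.

Fixing all digits that are not free partitions $X$ into *$j$-grids*. Each is a product of $s\le n$ sets, of sizes $Q_1,\dots,Q_s\ge b^\Delta$. If $x,y$ lie in one grid and differ in all free digits, then
$$d(\tau x,y)=t_j:=(n-1)h+j.$$
If they agree in some free digit, the distance is smaller.

**Lemma A.5.** *Let $S_0$ have density at least $1/h$ in a $j$-grid $Y$. There are $x\in S_0$ and integers $g_{r,i}\in[0,K]$, for $1\le r\le N$ and $0\le i\le s$, with the following properties. Put*
$$m_{r,i}=\max_{0\le i'\le s,\ i'\ne i}g_{r,i'},\qquad G=\sum_r\max_{0\le i\le s}g_{r,i},\qquad E_i=\sum_r(g_{r,i}-m_{r,i})_+ .$$

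- *(a) Some $y\in Y$ differing from $x$ in all free digits has $\rho(\tau x,y)\ge G$.*
- *(b) For each $i\ge1$, some $y\in Y$ agreeing with $x$ in free digit $i$ only has $\rho(\tau x,y)\ge G-E_i$.*
- *(c) Some $y\in Y$ differing from $x$ in all free digits has $\rho(\tau x,y)\le G-\sum_{i=1}^s(\log_bQ_i-\Delta)$.*

*Proof. Step 1: common radii.* Put $g_{r,0}(y)=u_r(\tau y,y)$. For $i\ge1$, let $g_{r,i}(y)$ be the least radius at which the closed $u_r$-ball around $y$ contains more than $\varepsilon Q_i$ points of the $i$-line through $y$. Pass to the largest subset of $S_0$ on which all these numbers are constant.

For each $r$ with $g_{r,0}\ge1$, color the $u_r$-balls of radius $g_{r,0}-1$ red or blue, uniformly and independently. Keep $y$ if, for all these $r$, the point $\tau y$ is red and $y$ is blue. Each point survives with probability at least $4^{-N}$. We obtain a set $S_1$ of density at least $\eta$ with
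$$u_r(\tau x,y)\ge g_{r,0}\qquad\text{for all }x,y\in S_1\text{ and all }r.\tag{9}$$

*Step 2: pruning.* For $i\ge1$, let $\Lambda_i=\lceil\log_bQ_i-\Delta\rceil$. Choose integers $0\le e_{r,i}\le(g_{r,i}-m_{r,i})_+$ with $\sum_re_{r,i}=\min(E_i,\Lambda_i)$. Call distinct points of an $i$-line *$i$-twins* if their $u_r$-distance is at most $g_{r,i}-e_{r,i}$ for every $r$.

On one $i$-line, $S_1$ meets fewer than $1/\varepsilon$ balls of radius $g_{r,i}$ in tree $r$. It therefore has at most $\varepsilon^{-N}b^{\Lambda_i}$ classes of mutual $i$-twins on that line.

Repeatedly delete any point that, for some $i$, has no remaining $i$-twin. Also empty any hyperplane in which the remaining density is below $\eta/(4n)$. The first rule deletes at most one point per class, which is a total density of at most $\eta/(8n)$ by (8). The second deletes a total density of at most $\eta/4$. The remaining set $S$ has density at least $\eta/2$. Take any $x\in S$.

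*Step 3: distant points.* Fix $r$ and $i'\ge1$. On each $i'$-line, the points $y\in S$ with $u_r(\tau x,y)<g_{r,i'}$ lie in one ball of radius $g_{r,i'}-1$. By the minimality of $g_{r,i'}$, there are at most $\varepsilon Q_{i'}$ of them.

Consider the $i$-hyperplane through $x$, in which $S$ has density at least $\eta/(4n)$. By the last observation and (9), the points of $S$ with $u_r(\tau x,y)<m_{r,i}$ for some $r$ have density at most $N\varepsilon=\eta/(8n)$ there. Points that share a second free digit with $x$ have density at most $nb^{-\Delta}<\eta/(8n)$. So some $y\in S$ agrees with $x$ in free digit $i$ only and satisfies
$$u_r(\tau x,y)\ge m_{r,i}\qquad\text{for all }r.\tag{10}$$
Since $\sum_rm_{r,i}=G-E_i$, this proves (b). The same count in all of $Y$, with $\max_ig_{r,i}$ in place of $m_{r,i}$, proves (a).

*Step 4: a nearby point.* Suppose $E_i\le\Lambda_i$. Then an $i$-twin $y'$ of the point $y$ in (10) satisfies $u_r(y,y')\le m_{r,i}\le u_r(\tau x,y)$ for all $r$. Hence $\rho(\tau x,y')\le\rho(\tau x,y)$, although $d(\tau x,y')>d(\tau x,y)$. This is impossible, so $\sum_re_{r,i}=\Lambda_i$ for every $i\ge1$.

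Walk in $S$ from $x$ to a $1$-twin, then to a $2$-twin of that point, and so on. The endpoint $y$ differs from $x$ in all free digits, and
$$u_r(\tau x,y)\le\max\Big\{g_{r,0},\ \max_{i\ge1}(g_{r,i}-e_{r,i})\Big\}=\max_{i\ge0}g_{r,i}-\sum_{i\ge1}e_{r,i}.$$
The equality holds because only a unique largest $g_{r,i}$ is reduced, and never below the second largest. Summing over $r$ proves (c). ∎

**Summing over levels.** Let $\mathrm{lo}_x(t)$ and $\mathrm{hi}_x(t)$ be the least and greatest values of $\rho(x,y)$ subject to $d(x,y)=t$. Put
$$W_j=\log_bq_j+(n-1)\log_bq_h-n\Delta .$$
In both cases of the grid definition, $\sum_i(\log_bQ_i-\Delta)\ge W_j$.

Call $x$ *$j$-bad* if $\mathrm{hi}_x(t_j)-\mathrm{lo}_x(t_j)<W_j$. The $j$-bad points have density less than $1/h$ in $X$. Otherwise their preimage under $\tau$ would have density at least $1/h$ in some $j$-grid, contradicting (a) and (c).

Hence the points that are $j$-bad for no $j<h$ have density at least $1/h$ in some $h$-grid. Apply Lemma A.5 to them. Here $\tau$ is the identity and $s=n$. With $t_0=(n-1)h$, parts (b) and (c) give a point $x$ such that, for every $i\ge1$,
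$$\mathrm{hi}_x(t_0)\ge G-E_i,\qquad\mathrm{lo}_x(t_h)\le G-W_h .$$
Order preservation gives $\mathrm{hi}_x(t_{j-1})<\mathrm{lo}_x(t_j)$ for all $j$. By the choice of $x$,
$$\mathrm{lo}_x(t_h)-\mathrm{hi}_x(t_0)\ge\sum_{j<h}W_j .$$
Therefore $E_i\ge\sum_{j=1}^hW_j$ for each $i=1,\dots,n$.

Each target tree contributes to at most one $E_i$, and it contributes at most $K$. Some $E_i$ thus receives contributions from at most $\lfloor N/n\rfloor$ trees. This gives $\lfloor N/n\rfloor K\ge\sum_jW_j$, which is the claimed bound. ∎

## A.4. Corollary 4.6

Theorem 4.3(1) bounds $K=D(T^n,N)$ from above, since the map may be constant in additional trees. In part (1) this gives $\log(K+1)=o(\log q)$. The error term of Theorem 4.5 is then $o(h\log q)$, which proves the lower bound. Section 5.2 proves the matching upper bound.

In part (2) we have $K=O(h^2)$. The error term is therefore $O(h\log h)$, while the main term is at least $(n-1)h^2$. ∎
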